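\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[Concentration and additive models]{What concentration of measure gives to additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hegland and Pestov proposed, as a higher-order form of concentration of
measure, an error of order $n^{-m/2}$ for approximating functions of $n$
variables with small mixed derivatives by sums of functions of fewer than
$m$ variables. We ask whether concentration of the predictors implies this
rate. It does not, for any $m\geq 2$. For additive models proper ($m=2$) we
find the true rates. Under a Poincar\'e inequality and a bound on the
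conditional densities the worst error is of exact order $n^{-3/4}$. The same
is true, up to a logarithm, for Lipschitz images of Gaussian vectors. For
independent pairs of predictors, each uniform on a square with a hole, the
exact order is $n^{-5/6}$.
\end{abstract}

\maketitle

\section{Introduction}

Our subject is the error made when a smooth function $f$ of many dependent
predictors is replaced by a model with interactions of low order,
\begin{equation}\label{eq:model}
 g(x)=\sum_{\abs S<m}g_S(x_S),\qquad x\in\Omega=[0,1]^n .
\end{equation}
Here $S\subseteq\{1,\dots,n\}$ and $x_S=(x_i)_{i\in S}$. The error is
measured in $L_2(P)$, where $P$ is the distribution of the predictors.
Hegland and Pestov \cite{HP} describe the smoothness of $f$ by the seminorm
\begin{equation}\label{eq:seminorm}
 \abs f_m=\sup_{x\in\Omega}\abs f_m(x),\qquad
 \abs f_m(x)^2=\sum_{\abs S=m}(\partial_Sf(x))^2,\qquad
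 \partial_S=\prod_{i\in S}\partial_i ,
\end{equation}
in which no variable is differentiated twice. They argue that
$\abs f_m\leq n^{-m/2}$ is the right normalisation. For $m=1$ an error of
order $n^{-1/2}$ then expresses concentration of measure, and their
programme is to extend this to $O(n^{-m/2})$. They work with independent
predictors, and admit dependence at the cost of the factor
$\norm{dP/dP^\otimes}_\infty$, where $P^\otimes$ is the product of the
marginals. This factor is usually exponential in $n$.

Concentration itself does not require independence. So one may ask:
\emph{if the predictors are concentrated, does the higher-order rate follow,
and if not, which rate does?}

The rate does not follow, even from Gaussian concentration, but a definite
part of it survives. The table gives the worst error of the best additive
model ($m=2$) over functions with $\abs f_2\leq 1/n$. For comparison, it
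begins with the known rate and ends with a class in which no concentration
is assumed. The hypotheses are stated precisely in
Subsection~\ref{assumptions} and in the theorems.

\begin{center}
\small
\begin{tabular}{lll}
Predictors & Worst error & Theorems\\ \hline
independent, Poincar\'e inequality & $n^{-1}$ & known\\
independent pairs, Poincar\'e inequality & $n^{-5/6}$ & \ref{pairs}, \ref{lowpairs}\\
Poincar\'e, bounded conditional densities & $n^{-3/4}$ & \ref{main}, \ref{lowmain}\\
Lipschitz image of a Gaussian vector & $n^{-3/4}$, up to $(\log n)^{1/4}$ & \ref{gauss}, \ref{lowmain}\\
Poincar\'e inequality alone & between $n^{-3/4}$ and $n^{-5/8}$ & \ref{alone}, \ref{lowmain}\\
independent, arbitrary marginals & $n^{-1/2}$ & \ref{indep}, \ref{lowindep}
\end{tabular}
\end{center}

For general $m$, the error in the third class is $O(n^{-(m+1)/4})$, and it
can exceed $n^{-m/2}$ by a factor of order $n^{\lfloor m/2\rfloor/6}$. In
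the last class the exact order is $n^{-m/4}$. This also corrects Theorem~3.3
in the arXiv version of \cite{HP}, which asserts the order $n^{-m/2}$
without a Poincar\'e inequality.

Section~\ref{basic} explains where the loss comes from. The upper bounds are
proved in Section~\ref{best}, and the examples of Section~\ref{examples}
supply the lower bounds.

For independent variables, bounds on interactions by mixed derivatives come
from the ANOVA decomposition \cite{ES} and one-dimensional Poincar\'e
inequalities; see \cite{RFIK,Owen}. For dependent variables the closest work
is the theory of higher-order concentration of Adamczak and Wolff \cite{AW}
and of Bobkov, G\"otze and Sambale \cite{BGS}. It gives dimension-free
estimates from a functional inequality for the joint distribution, but uses
all derivatives of order $m$, including the repeated ones. Estimates by
differences in distinct variables are available for weakly dependent spin
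systems \cite{GSS}. Generalised ANOVA decompositions for dependent inputs
are constructed in \cite{CGP} under a lower bound on the density. We know of
no earlier result that decides whether the repeated derivatives can be
omitted under concentration alone, or that measures the cost of omitting
them.

\section{Guiding observations}\label{basic}

\subsection{Concentration and approximation by affine functions}
Let $X$ have distribution $P$. Our basic form of concentration is the
Poincar\'e inequality
\begin{equation}\tag{P}
 \var h(X)\leq\lambda^2E\abs{\nabla h(X)}^2\qquad\text{for all smooth }h .
\end{equation}
By \cite{GRS}, it is equivalent to concentration which persists in all
powers of $P$. It extends to Hilbert space valued $h$, and it passes to
marginals and products with the same $\lambda$. A Lipschitz map multiplies
$\lambda$ by at most its Lipschitz constant.

If $g$ is the affine function with $Eg=Ef$ and $\nabla g=E\nabla f$, then
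two applications of (P) give
\[
 E(f-g)^2\leq\lambda^4E\sum_{i,j}(\partial_i\partial_jf)^2 .
\]
Arguments of this kind underlie \cite{AW,BGS}. An additive model contains
arbitrary functions of single variables, so one expects it to dispose of the
terms with $i=j$.

For independent variables it does. Let $D_i$ subtract from a function its
mean over $x_i$, let $D_S=\prod_{i\in S}D_i$, and let $L_{2,k}$ be the span
of the square integrable functions of at most $k$ variables. The ANOVA
decomposition is orthogonal, and $D_S$ retains exactly the components whose
index set contains $S$. Hence
\begin{equation}\label{eq:anova}
 \dist(f,L_{2,m-1})^2\leq\sum_{\abs S=m}\norm{D_Sf}^2 .
\end{equation}
If the marginals satisfy (P), applying it to one variable at a time gives
$\norm{D_Sf}\leq\lambda^m\norm{\partial_Sf}$. So the distance is at most
$\lambda^m\abs f_m$.

\subsection{The paradox of locally additive functions}
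Let $\nu$ be the uniform distribution on the \emph{frame}
$[0,1]^2\setminus(\frac13,\frac23)^2$. Take a function which is $a(x)$ above
the hole, $-a(x)$ below it, and zero beside it. Its mixed derivative vanishes
on the frame, and yet it is not additive. The difference between local and
global additivity is familiar in utility theory \cite{CW}.

In two dimensions this does no harm, since the seminorm (\ref{eq:seminorm})
also looks into the hole. Now add up $d$ independent copies. The sum is at
distance of order $\sqrt d$ from the additive functions. Its mixed
derivatives are large only at points where many of the $d$ pairs lie in their
holes at once. Such points are far from the data, and the function can be cut
off before they are reached. This is the source of our lower bounds for
dependent predictors.

The upper bounds go the opposite way. We fill the holes by redrawing each
coordinate with a small probability $p$. The data move by about $\sqrt{np}$,
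and a derivative inside a hole is then seen with weight $p$. The exponent
$1/4$ comes from balancing $\sqrt{np}$ against $p^{-1/2}$.

\subsection{Our assumptions}\label{assumptions}
Put
\[
 e_m(P)=\sup\{\dist_{L_2(P)}(f,L_{2,m-1}) : f\in C^\infty(\Omega),\
 \abs f_m\leq1\}.
\]
With the normalisation of \cite{HP}, the worst error is $n^{-m/2}e_m(P)$. So
the question is how fast $e_m(P)$ can grow with $n$.

Besides (P), two hypotheses will appear. Write $x_{-S}$ for the coordinates
outside $S$, and $P_{-S}$ for their distribution. We say that $P$ has
\emph{bounded conditional densities} if there are probability measures
$\rho_i$ on $[0,1]$ such that
\begin{equation}\tag{Q}
 P\leq\kappa\,\rho_i\otimes P_{-i},\qquad i=1,\dots,n .
\end{equation}
One may take Lebesgue measure for $\rho_i$, or the $i$th marginal. In the
latter case (Q) is a bound on $dP/dP^\otimes$ for one coordinate at a time.
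For independent blocks of variables, $\kappa$ does not grow with the number
of blocks.

The other hypothesis allows singular distributions:
\begin{equation}\tag{G}
 X=F(Z),\qquad F\colon\R^N\to\Omega\text{ is $\lambda$-Lipschitz},
\end{equation}
where $Z$ is a standard Gaussian vector of any dimension $N$. It implies (P),
and also Gaussian tails for Lipschitz functions \cite{Led}, which is the form
of concentration discussed in \cite{HP}.

Throughout, $n\geq\max(m,2)$. The positive constants $C$ and $c$ depend at
most on $m$, unless we say otherwise.

\section{Best approximations with additive functions}\label{best}

\subsection{Resampling, and independent random variables}
Fix probability measures $\rho_i$ on $[0,1]$, and let
$\rho_S=\bigotimes_{i\in S}\rho_i$. For $0\leq q<1$ put
$T_qf(x)=Ef(\tilde x)$, where each coordinate of $x$ is independently redrawn
from $\rho_i$ with probability $q$, and is otherwise kept. This is the usual
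noise operator of product spaces. As is customary in approximation theory, we
split $f$ into a finite difference and a smoothed part.

\begin{theorem}\label{resample}
Let $l\geq1$ and $0<p\leq1/(2l)$. At every point of $\Omega$,
\begin{align}
 \Bigl|\sum_{j=0}^l(-1)^j\binom ljT_{jp}f\Bigr|
   &\leq(np)^{l/2}\abs f_l,\label{eq:a}\\
 \Bigl|\nabla\sum_{j=0}^l(-1)^j\binom lj\frac{T_{jp}f}{1-jp}\Bigr|
   &\leq2(np)^{l/2}\abs f_{l+1}.\label{eq:b}
\end{align}
Moreover, for $A\subseteq S$ and $0<q<1$,
\begin{equation}\label{eq:c}
 \int(\partial_ST_qf)^2\,d\rho_A\leq q^{-\abs A}\,T_q\bigl((\partial_Sf)^2\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Place each index independently in one of the sets $B_1,\dots,B_l$, with
probability $p$ for each, or else in none of them. Let $B$ be their union,
and draw $Y$ from $\bigotimes_i\rho_i$. Put
$\Delta_ah(x)=h(x)-h(Y_{B_a},x_{-B_a})$ and $\Delta=\Delta_1\cdots\Delta_l$.
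A union of $j$ of the sets contains each index with probability $jp$, so the
sum in (\ref{eq:a}) is $E\Delta f$. Also,
\begin{equation}\label{eq:ftc}
 \Delta f(x)=\int_{[0,1]^l}\ \sum_{i_1\in B_1,\dots,i_l\in B_l}
 \partial_{i_1}\cdots\partial_{i_l}f(x^\tau)\prod_{a=1}^l(x_{i_a}-Y_{i_a})\,d\tau,
\end{equation}
where $x^\tau$ equals $Y+\tau_a(x-Y)$ on $B_a$ and $x$ outside $B$. Different
tuples in this sum give different sets of indices. By the Cauchy--Schwarz
inequality, $\abs{\Delta f}\leq\abs f_l\prod_a\abs{B_a}^{1/2}$. Since
$E\prod_a\abs{B_a}\leq(np)^l$, we obtain (\ref{eq:a}).

Let $T_q^{S}$ be the operator which resamples only the coordinates outside
$S$. Then
\begin{equation}\label{eq:commute}
 \partial_ST_qf=(1-q)^{\abs S}T_q^S\partial_Sf .
\end{equation}
Therefore the $i$th component of the gradient in (\ref{eq:b}) is
\[
 E(\Delta\partial_if\mid i\notin B)
 =(1-lp)^{-1}E(1_{i\notin B}\,\Delta\partial_if).
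\]
Apply (\ref{eq:ftc}) to $\partial_if$ for all $i\notin B$. The point $x^\tau$
does not depend on $i$, and different tuples $(i,i_1,\dots,i_l)$ again give
different sets. So the vector $(1_{i\notin B}\Delta\partial_if)_i$ has norm
at most $\abs f_{l+1}\prod_a\abs{B_a}^{1/2}$, and (\ref{eq:b}) follows.

Finally, with probability $q^{\abs A}(1-q)^{\abs{S\setminus A}}$ the
resampled coordinates in $S$ are exactly those in $A$. Thus
\[
 T_q\bigl((\partial_Sf)^2\bigr)\geq q^{\abs A}(1-q)^{\abs{S\setminus A}}
 \int T_q^S\bigl((\partial_Sf)^2\bigr)\,d\rho_A .
\]
Together with (\ref{eq:commute}) and Jensen's inequality, this gives
(\ref{eq:c}).
\end{proof}

The first application needs no concentration.

\begin{theorem}\label{indep}
Every product measure $P$ on $\Omega$ satisfies $e_m(P)\leq Cn^{m/4}$.
\end{theorem}

\begin{proof}
Let $\abs f_m\leq1$, and take Lebesgue measure for each $\rho_i$. Under any
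distribution on $[0,1]$ one has $\var h\leq\int_0^1(h')^2$. Using this in
each variable of $S$, and then (\ref{eq:c}) with $A=S$, we get from
(\ref{eq:anova})
\[
 \dist(T_qf,L_{2,m-1})^2\leq\sum_{\abs S=m}
 \int(\partial_ST_qf)^2\,d(\rho_S\otimes P_{-S})\leq q^{-m}.
\]
Now (\ref{eq:a}) with $l=m$ gives
$\dist(f,L_{2,m-1})\leq(np)^{m/2}+2^mp^{-m/2}$. Take $p=1/(2m\sqrt n)$.
\end{proof}

\subsection{Dependent variables with bounded conditional densities}

\begin{theorem}\label{main}
If $P$ satisfies \textup{(P)} and \textup{(Q)}, then
\[
 e_m(P)\leq C\lambda\,(1+\lambda\sqrt\kappa)^{m-1}\,n^{(m-1)/4}.
\]
\end{theorem}

\begin{proof}
The case $m=1$ is (P), so let $l=m-1\geq1$. Use the measures $\rho_i$ of (Q).
For smooth $h$ define
\begin{align*}
 N_k(h)^2&=\sum_{\abs S=k}\int(\partial_Sh)^2\,d(\rho_S\otimes P_{-S}),\\
 M_k(h)^2&=\sum_{\abs S=k}\ \sum_{j\notin S}\int(\partial_j\partial_Sh)^2\,
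 d(\rho_S\otimes P_{-S}).
\end{align*}
Integrating out the variables of $S$ in (Q) gives
$P_{-S}\leq\kappa\,\rho_j\otimes P_{-(S\cup\{j\})}$ for $j\notin S$. Hence
\begin{equation}\label{eq:up}
 M_k(h)^2\leq\kappa(k+1)N_{k+1}(h)^2 .
\end{equation}

For each $S$ of size $k$, choose by repeated integration a smooth function
$g_S$ of $x_S$ with $\partial_Sg_S(t)=E\,\partial_Sh(t,X_{-S})$. Let $g$ be
the sum of these functions. If $S'\neq S$ has the same size, then
$\partial_Sg_{S'}=0$. So for fixed $x_S=t$, the function $\partial_S(h-g)$ is
$\partial_Sh(t,\cdot)$ minus its mean under $P_{-S}$. Apply (P) to it,
integrate in $t$ and sum over $S$. This gives
\begin{equation}\label{eq:down}
 N_k(h-g)\leq\lambda M_k(h).
\end{equation}
Carry out this subtraction successively for $k=l,l-1,\dots,0$, using
(\ref{eq:up}) between consecutive steps. Since $N_0$ is the norm of $L_2(P)$,
\begin{equation}\label{eq:descent}
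 \dist(h,L_{2,l})\leq\lambda^m\kappa^{l/2}\sqrt{l!}\;M_l(h).
\end{equation}

Now let $\abs f_m\leq1$. Apply (\ref{eq:c}) to the derivative
$\partial_j\partial_S$, with $A=S$. Each set of size $m$ occurs $m$ times in
$M_l$, so $M_l(T_qf)^2\leq mq^{-l}$.

Let $f_0$ be the function whose gradient is estimated in (\ref{eq:b}). Then
$f=f_0+\sum_{j=1}^lc_jT_{jp}f$ with $\sum_j\abs{c_j}\leq2^m$. Use (P) for
$f_0$ and (\ref{eq:descent}) for the other terms:
\[
 \dist(f,L_{2,l})\leq2\lambda(np)^{l/2}
 +2^m\sqrt{m!}\,\lambda\,(\lambda^2\kappa/p)^{l/2}.
\]
The choice $p=1/(2m\sqrt n)$ finishes the proof.
\end{proof}

\subsection{Independent pairs}
When the dependence is confined to pairs, the distribution can be deformed
without changing its marginals, and a better exponent results. Write $n=2d$
and $u_b=(x_b,y_b)$ for $b=1,\dots,d$.

\begin{theorem}\label{pairs}
Let $\nu$ be a distribution on $[0,1]^2$ which satisfies \textup{(P)}, and
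let $\nu^\otimes$ be the product of its marginals. Suppose that
$\nu\leq\kappa\nu^\otimes$ and that the maximal correlation $\varrho$ of the
two coordinates is less than $1$. Then $e_2(\nu^d)\leq Cn^{1/6}$, where $C$
depends only on $\lambda$, $\kappa$ and $\varrho$.
\end{theorem}

\begin{proof}
In this proof constants may depend on $\lambda,\kappa,\varrho$. Let
$\abs f_2\leq1$ and $f_b=E(f\mid u_b)$. Since $\varrho<1$, the functions
$a(x)+a^*(y)$ form a closed subspace of $L_2(\nu)$. Let $r_b$ be the
component of $f_b$ orthogonal to it, and put $R^2=\sum_b\norm{r_b}^2$.

Apply (\ref{eq:anova}) and (P) with the pairs as the independent variables.
The result is that $f$ is within $\lambda^2$ of
$Ef+\sum_b(f_b-Ef)$. The $r_b(u_b)$ are independent and centred, so
\[
 \dist(f,L_{2,1})\leq\lambda^2+R .
\]

We claim that $\abs{r_b}\leq C_0$ almost everywhere. The function
\[
 H=f_b(x,y)-f_b(x,0)-f_b(0,y)+f_b(0,0)
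\]
has the same residual $r_b$, and $\abs H\leq1$. Write $H=r_b+a(x)+a^*(y)$
with $a^*$ centred. Then
$(1-\varrho^2)\norm{a^*}^2\leq\norm{a+a^*}^2\leq1$. From $a=E(H-a^*\mid x)$
and $\nu\leq\kappa\nu^\otimes$ we get $\abs a\leq1+\kappa\norm{a^*}$. Then
$a^*=E(H-a\mid y)$ is bounded too, which proves the claim.

Put $s_0=\min(1/(2C_0),1/(3\lambda^2))$. For $0\leq s\leq s_0$ and
$0\leq p\leq1$ define
\[
 \nu_b^{s,p}=(1-p)(1+sr_b)\nu+p\nu^\otimes,\qquad
 \Psi(s,p)=\int f\,d\bigotimes_b\nu_b^{s,p}.
\]
Each $\nu_b^{s,p}$ is a probability measure with the same marginals as $\nu$,
and $\Psi$ is a polynomial. We estimate the increment of $\Psi$ from $(0,0)$
to $(s_0,0)$ in two ways.

First, $\partial_s\Psi(0,0)=\sum_b\int f_br_b\,d\nu=R^2$. For $b\neq b'$, and
with the other pairs fixed, (P) in each of the two pairs gives
\[
 \Bigl|\iint f\,r_br_{b'}\,d\nu\,d\nu\Bigr|\leq\lambda^2\norm{r_b}\norm{r_{b'}}
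 \Bigl(\iint\abs{\nabla_{u_b}\nabla_{u_{b'}}f}^2\,d\nu\,d\nu\Bigr)^{1/2}.
\]
Use $\nu\leq2\nu_b^{s,0}$, integrate over the other pairs, and sum over
$(b,b')$ by the Cauchy--Schwarz inequality. This yields
$\abs{\partial_s^2\Psi(s,0)}\leq2\sqrt2\,\lambda^2R^2$, and so
\begin{equation}\label{eq:rise}
 \Psi(s_0,0)-\Psi(0,0)\geq s_0R^2/2 .
\end{equation}

Second, let $p>0$. The derivative of $\nu_b^{s,p}$ in either parameter is a
signed measure $w_b\nu^\otimes$ with zero marginals. The marginals of $\nu$
satisfy (P), so
\[
 \Bigl|\int f\,w_b\,d\nu^\otimes\Bigr|
 =\Bigl|\int(D_{x_b}D_{y_b}f)\,w_b\,d\nu^\otimes\Bigr|
 \leq\lambda^2\norm{w_b}\,\norm{\partial_{x_b}\partial_{y_b}f},
\]
with $D$ and both norms referring to $\nu^\otimes$. Since
$\nu^\otimes\leq\nu_b^{s,p}/p$, the corresponding derivative of $\Psi$ is at
most $\lambda^2p^{-1/2}(\sum_b\norm{w_b}^2)^{1/2}$ in absolute value. For the
derivative in $p$ we have $\abs{w_b}\leq2\kappa$. For the derivative in $s$
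we have $\sum_b\norm{w_b}^2\leq\kappa R^2$. Thus
\[
 \abs{\partial_p\Psi}\leq C\sqrt{d/p},\qquad
 \abs{\partial_s\Psi}\leq CR/\sqrt p .
\]
Integrate along the path $(0,0)\to(0,p)\to(s_0,p)\to(s_0,0)$ and compare with
(\ref{eq:rise}):
\[
 R^2\leq C\bigl(\sqrt{dp}+R/\sqrt p\bigr).
\]
For $p=d^{-1/3}$ this gives $R\leq Cd^{1/6}$.
\end{proof}

\subsection{Extensions}
Condition (Q) excludes data in which one predictor is a function of the
others. For $m=2$ we can do without it. Under (G) the price is only a
logarithm, because the resampling can be done in the space of the Gaussian
vector. The last step of the next proof uses the rotation argument of Maurey
and Pisier \cite{Pis}.

\begin{theorem}\label{gauss}
If $P$ satisfies \textup{(G)}, then $e_2(P)\leq C(1+\lambda)^2(n\log n)^{1/4}$.
\end{theorem}

\begin{proof}
Let $\abs f_2\leq1$. Subtracting the additive function
$\sum_if(0,\dots,x_i,\dots,0)$, we may assume that
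$\abs{\partial_if}\leq\sqrt n$. Our approximation $g=\sum_ig_i(x_i)$ will
have $\abs{g_i'}\leq\sqrt n$, so $f-g$ will be $2n$-Lipschitz. Moving $X$ by
$2/n$ therefore changes the error by at most $4$. Put $\e=n^{-3/2}$. After
mollifying $F$ and multiplying it by $1-\e$, we may thus assume that
\[
 X=F(Z)+\e U .
\]
Here $F$ is smooth and $\lambda$-Lipschitz with values in $[0,1-\e]^n$, and
$U$ is uniform on $\Omega$ and independent of $Z$. This $X$ satisfies (P)
with $1+\lambda$ in place of $\lambda$.

Let $0<p\leq1/2$. For $z\in\R^N$ define a random point with independent
coordinates by
\[
 \tilde X_j(z)=F_j(z\cos\theta_j+Z^j\sin\theta_j)+\e U_j' .
\]
The $Z^j$ are copies of $Z$, and $U'$ is a copy of $U$. Each $\theta_j$ is
$0$ with probability $1-p$, and is otherwise uniform on $[0,\pi/2]$. All
these variables are independent. Put
\[
 v_i(t,z)=E\,\partial_if(t,\tilde X_{-i}(z)),\qquad g_i'(t)=Ev_i(t,Z).
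\]

We first compare $\partial_if(X)$ with $v_i(X_i,Z)$. Using $U$ instead of
$U'$ changes the latter by at most $\e\sqrt n$. The resulting point $\hat X$
agrees with $X$ outside $B=\{j:\theta_j\neq0\}$. As in the proof of
(\ref{eq:b}), condition on $i\notin B$, and note that the vector
$(\partial_if(X)-\partial_if(\hat X))_{i\notin B}$ has norm at most
$\abs B^{1/2}$. We obtain
\begin{equation}\label{eq:g1}
 \Bigl(\sum_i(\partial_if(X)-v_i(X_i,Z))^2\Bigr)^{1/2}\leq2\sqrt{np}+\e n .
\end{equation}

Next we estimate $\nabla v_i$, the gradient in $z$. The pairs
$(\theta_j,Z^j)$ are identically distributed, so for every unit vector $\xi$,
\[
 E\abs{\partial_\xi\tilde X(z)}^2
 =E\cos^2\theta_1\,\abs{(\partial_\xi F)(z\cos\theta_1+Z^1\sin\theta_1)}^2
 \leq\lambda^2 .
\]
By the chain rule and the Cauchy--Schwarz inequality,
\[
 \abs{\nabla v_i(t,z)}^2\leq\lambda^2E\sum_{j\neq i}
 \bigl(\partial_j\partial_if(t,\tilde X_{-i}(z))\bigr)^2\leq\lambda^2 .
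\]
Let $K_i(z,\cdot)$ be the distribution of $\tilde X_i(z)$ given
$\theta_i\neq0$. The distribution of $\tilde X_i(z)$ dominates
$pK_i(z,\cdot)$, and $\tilde X_i(z)$ is independent of the other coordinates.
Hence
\begin{equation}\label{eq:g2}
 \sum_i\int\abs{\nabla v_i(t,z)}^2K_i(z,dt)\leq2\lambda^2/p .
\end{equation}

Finally, take an independent copy $Z'$ of $Z$ and an independent angle
$\theta$, uniform on $[0,\pi/2]$. Put $Z_\theta=Z\cos\theta+Z'\sin\theta$,
and let $\dot Z_\theta$ be its derivative in $\theta$. The vectors $Z_\theta$
and $\dot Z_\theta$ are standard Gaussian, independent of each other and of
$\theta$. Since $Z=Z_\theta\cos\theta-\dot Z_\theta\sin\theta$, the
distribution of $X_i$ given $Z_\theta=z$ is $K_i(z,\cdot)$. By Jensen's
inequality,
\begin{align*}
 E(v_i(X_i,Z)-g_i'(X_i))^2&\leq E(v_i(X_i,Z)-v_i(X_i,Z'))^2\\
 &\leq\frac{\pi^2}4E\langle\nabla v_i(X_i,Z_\theta),\dot Z_\theta\rangle^2 .
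\end{align*}
Write $\langle\nabla v_i(t,Z_\theta),\dot Z_\theta\rangle
=\abs{\nabla v_i(t,Z_\theta)}\gamma_i(t)$, with $\gamma_i(t)=0$ where the
gradient vanishes. For fixed $t$ and $Z_\theta$, the variable $\gamma_i(t)$
is standard normal or zero. Given $(\theta,Z,Z')$, the variable $X_i$ has a
density bounded by $1/\e$. So, with $A=12\log n$,
\[
 E\bigl(\gamma_i(X_i)^2;\ \gamma_i(X_i)^2>A\bigr)
 \leq\frac1\e\int_0^1E\bigl(\gamma_i(t)^2;\ \gamma_i(t)^2>A\bigr)dt
 \leq\frac{3e^{-A/4}}\e\leq\frac3n .
\]
Splitting according to whether $\gamma_i(X_i)^2\leq A$, and using
(\ref{eq:g2}), we find
\[
 \sum_iE(v_i(X_i,Z)-g_i'(X_i))^2\leq\frac{\pi^2}4
 \Bigl(\frac{2A\lambda^2}p+3\lambda^2\Bigr).
\]
Add (\ref{eq:g1}), choose $p=\frac12\sqrt{(\log n)/n}$, and apply (P) to
$f-g$.
\end{proof}

With (P) as the only hypothesis, additive models still gain a power of $n$
over the rate $n^{-1/2}$ of approximation by constants.

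\begin{theorem}\label{alone}
If $P$ satisfies \textup{(P)}, then $e_2(P)\leq C(1+\lambda)^2n^{3/8}$.
\end{theorem}

\begin{proof}
Let $\abs f_2\leq1$, take Lebesgue measure for each $\rho_i$, and put
$h=T_pf/(1-p)$ with $p\leq1/2$. By (\ref{eq:b}) and (P), the standard
deviation of $f-h$ is at most $2\lambda\sqrt{np}$.

Regard $v(x)=(\partial_ih(\,\cdot\,,x_{-i}))_{i\leq n}$ as an element of the
Hilbert space $(L_2[0,1])^n$. By (\ref{eq:c}),
$\sum_j\norm{\partial_jv(x)}^2\leq L^2$ for all $x$, where $L^2=8/p$. Choose
an additive $g$ with $(g_i')_{i\leq n}=Ev(X)$.

Let $U$ be uniform on $\Omega$ and independent of $X$. Put $X^s=(1-s)X+sU$
for $0<s\leq\e=n^{-1/2}$, so that $\abs{X^s-X}\leq1$. Given the other
coordinates, $X_i^s$ has a density bounded by $1/s$. Therefore
\[
 E\abs{\nabla(h-g)(X^s)}^2\leq s^{-1}E\norm{v(X^s)-Ev(X)}^2
 \leq s^{-1}(1+\lambda)^2L^2 ,
\]
where we used (P) for $v$ and the fact that $v$ is $L$-Lipschitz. The vector
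$X^\e$ satisfies (P) with $1+\lambda$. So $(h-g)(X^\e)$ has standard
deviation at most $(1+\lambda)^2Ln^{1/4}$. Its distance in $L_2$ from
$(h-g)(X)$ is at most
\[
 \sqrt n\int_0^\e(1+\lambda)Ls^{-1/2}\,ds=2(1+\lambda)Ln^{1/4}.
\]
Take $p=\frac12n^{-1/4}$.
\end{proof}

\section{Examples}\label{examples}

All three examples use the cut-off described in Section~\ref{basic}. Fix a
smooth function $\eta$ with $\eta(0)=1$ which vanishes on $[1,\infty)$. Fix
also a smooth $\chi\colon[0,1]\to[-1,1]$ with $\chi(1-t)=-\chi(t)$ and
$\chi=1$ on $[0.6,1]$.

For $f=\Phi(h_1,\dots,h_r)$, the chain rule expresses $\partial_Sf$ as a sum
over partitions of $S$. When we sum the squares over $S$, we may drop the
requirement that the parts be disjoint. This gives
\begin{equation}\label{eq:chain}
 \abs f_m(x)\leq C_{m,r}\sum\abs{\partial_{a_1}\cdots\partial_{a_l}\Phi}\,
 \prod_{j=1}^l\abs{h_{a_j}}_{k_j}(x).
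\end{equation}
The sum is over $l\geq1$, all $a_1,\dots,a_l\leq r$, and all positive
integers $k_j$ with $k_1+\dots+k_l=m$. Below, $n$ is assumed large in terms
of $m$.

\subsection{Example 1: independent variables with a gap}

\begin{theorem}\label{lowindep}
If the predictors are independent and uniform on
$[0,\frac13]\cup[\frac23,1]$, then $e_m(P)\geq cn^{m/4}$.
\end{theorem}

\begin{proof}
Take disjoint sets $B_1,\dots,B_m$ of $\lfloor n/m\rfloor$ indices each. With
$K=\sqrt n$, put
\[
 V_j=\sum_{i\in B_j}\chi(x_i),\qquad W=\sum_i\chi'(x_i)^2,\qquad
 f=\eta(W/K)\prod_{j=1}^m\sin(V_j/K).
\]
The functions $V_j$ and $W$ are additive, and their gradients have norm at
most $C\sqrt W$. Only points with $W\leq K$ matter, so (\ref{eq:chain}) gives
$\abs f_m\leq CK^{-m/2}$.

On the support of $P$ we have $W=0$, and $f$ is a product of $m$ independent
centred factors. A function of fewer than $m$ variables misses some $B_j$,
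and so it is orthogonal to $f$. Each $V_j$ is a sum of independent signs,
whence $E\sin^2(V_j/K)\to\frac12(1-e^{-2/m})$. Thus
$\dist(f,L_{2,m-1})=\norm f\geq c$.
\end{proof}

For $m=1$ this is the classical fact that Lipschitz functions on the discrete
cube can fluctuate by $n^{1/4}$; see \cite[Chapter~1]{LT}. Theorem~3.3 of
\cite{HP} would give $e_m(P)\leq1$ here. Its proof bounds by $\abs f_m^2$ a
sum of products of derivatives which are evaluated at different points.

\subsection{Example 2: pairs uniformly distributed on a frame}
Let $\nu$ be uniform on the frame. It is the distribution of
$(\frac12,\frac12)+r\sigma(s)$, where $\sigma$ runs at constant speed around
the boundary of $[-1,1]^2$, and $s$ and $r^2$ are independent and uniform on
$[0,1]$ and $[\frac1{36},\frac14]$. So $\nu$ is a Lipschitz image of a
Gaussian vector, and $\nu^d$ satisfies (G) with an absolute constant.

The density of $\nu$ is $9/8$, and the marginal densities take the values
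$9/8$ and $3/4$. Hence $\nu\leq\frac43\nu^\otimes$. On the strip $x\leq1/3$,
which has mass $3/8$, the coordinates are independent and $y$ is uniform. It
follows that $\var(a(x)+a^*(y))\geq\frac13\var a^*(y)$, that is,
$\varrho^2\leq2/3$. So Theorem~\ref{pairs} applies. The factor
$\norm{dP/dP^\otimes}_\infty$ of \cite{HP} equals $(4/3)^d$ in this example.

Fix a nonzero smooth function $\zeta$, supported in $[0.4,0.6]$, with
$\abs\zeta+\abs{\zeta'}\leq1$. For $L\geq1$ put
\[
 \varphi(x)=\zeta(x)\sin(Lx)/L,\qquad \psi(x,y)=\varphi'(x)\chi(y).
\]
Then $\abs\varphi\leq1/L$, $\abs\psi\leq1$ and $\abs{\varphi''}\leq CL$. The
measure $\psi\nu$ has zero marginals, because $\int\varphi'=0$ and $\chi$ is
odd about $1/2$. The number
$\beta=\int\psi^2d\nu=\frac34\int(\varphi')^2$ is positive and continuous in
$L$, and has a positive limit as $L\to\infty$. So $\beta\geq c$.

Choose a smooth $\omega\colon[0,1]^2\to[0,1]$ which equals $1$ on
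$[0.4,0.6]^2$ and vanishes on the frame, and set
\[
 V=\sum_b\psi(u_b),\qquad W=\sum_b\omega(u_b)^4 .
\]
The derivative $\partial_x\partial_y\psi$ vanishes outside $[0.4,0.6]^2$, and
at most $W$ pairs lie in this square. The first and second derivatives of
$\omega^4$ are bounded by $C\omega^2$. So at every point
\begin{equation}\label{eq:VW}
 \abs V_1\leq CL\sqrt d,\qquad \abs V_2\leq CL\sqrt W,\qquad
 \abs W_1+\abs W_2\leq C\sqrt W .
\end{equation}
The mixed derivatives of $V$ and $W$ of higher order are zero. On the support
of $\nu^d$ we have $W=0$.

\begin{theorem}\label{lowpairs}
For the uniform distribution $\nu$ on the frame,
$cn^{1/6}\leq e_2(\nu^d)\leq Cn^{1/6}$.
\end{theorem}

\begin{proof}
Only the lower bound remains. Take $L=1$, $K=d^{2/3}$ and
$f=\sin(V/K)\,\eta(W/K)$. By (\ref{eq:chain}) and (\ref{eq:VW}),
\[
 \abs f_2\leq C(d/K^2+K^{-1/2})\leq Cd^{-1/3}.
\]
The function $V$ is orthogonal to $L_{2,1}$, with $EV^2=\beta d$ and
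$EV^4\leq3d^2$. Since $t\sin t\geq t^2-t^4/6$,
\[
 \dist(f,L_{2,1})\geq\frac{E(V\sin(V/K))}{\norm V}
 \geq\frac{\beta d^{1/3}-1/2}{\sqrt{\beta d}}\geq cd^{-1/6}.\qedhere
\]
\end{proof}

\subsection{Example 3: a hidden common factor}
In Example~2 it was necessary to truncate $V$, which can be far larger than
its standard deviation. We avoid this by making $\psi$ oscillate rapidly. A
common factor can then change $V/d$ by a fixed amount while it moves the data
only a bounded distance.

Take $L=\sqrt d$. Let $\theta$ be uniform on $[-\frac12,\frac12]$. Given
$\theta$, let the $d$ pairs be independent with distribution
$\nu_\theta=(1+\theta\psi)\nu$. Denote by $P$ the resulting distribution on
$\Omega$.

\begin{theorem}\label{lowmain}
The distribution $P$ satisfies \textup{(G)}, \textup{(P)} and \textup{(Q)}
with absolute constants. For every $m\geq2$,
\[
 e_m(P)\geq c\max\bigl(n^{1/4},\,n^{\lfloor m/2\rfloor/6}\bigr).
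\]
\end{theorem}

\begin{proof}
The measure $\nu_\theta$ has the same marginals as $\nu$, and its density is
at most $27/16$. So $\nu_\theta^d$ satisfies (Q) with Lebesgue measure and
$\kappa=9/4$. This inequality is preserved by averaging over $\theta$.

Consider the map $\Lambda_\theta(x,y)=(x+\theta\varphi(x)\chi(y),\,y)$. For
each $y$ it is increasing in $x$, and it is the identity unless
$0.4\leq x\leq0.6$. Hence it maps the frame onto itself. Its Jacobian is
$1+\theta\psi\in[\frac12,\frac32]$, so it carries $\nu_\theta$ to $\nu$. The
inverse map has derivatives bounded by $C$ in $(x,y)$, and by $2/L$ in
$\theta$. As $L=\sqrt d$, the map
\[
 (\theta,u_1,\dots,u_d)\mapsto
 (\Lambda_\theta^{-1}u_1,\dots,\Lambda_\theta^{-1}u_d)
\]
is $C$-Lipschitz. It carries the product of the distribution of $\theta$ and
$\nu^d$ to $P$. This proves (G), and with it (P).

Let $k=\lceil m/2\rceil$ and $1\leq K\leq d$, and put
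\[
 f=(V/d)^k\,\eta(W/K).
\]
A set of fewer than $m$ variables contains fewer than $k$ complete pairs, and
the marginals of $\nu_\theta$ do not depend on $\theta$. So for
$g\in L_{2,m-1}$, the function $E(g\mid\theta)$ is a polynomial of degree
less than $k$. On the other hand $\int\psi\,d\nu_\theta=\beta\theta$.
Expanding $V^k$, we see that $E(f\mid\theta)$ is a polynomial of degree $k$
with leading coefficient
\[
 \beta^k\,d(d-1)\cdots(d-k+1)/d^k\geq c .
\]
Let $q$ be the orthonormal polynomial of degree $k$ for the distribution of
$\theta$. Then $q(\theta)$ is orthogonal to $L_{2,m-1}$, and
\begin{equation}\label{eq:witness}
 \dist(f,L_{2,m-1})\geq\abs{E(f\,q(\theta))}\geq c .
\end{equation}

It remains to estimate $\abs f_m$. We have $\abs{V/d}\leq1$. Where $W\leq K$,
the bounds (\ref{eq:VW}) give
\[
 \abs{V/d}_1\leq C,\qquad\abs{V/d}_2\leq C\sqrt{K/d},\qquad
 \abs{W/K}_1+\abs{W/K}_2\leq CK^{-1/2}.
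\]
A nonzero term in (\ref{eq:chain}) has at most $k$ factors coming from $V/d$.
Suppose that $a$ of them are of order two, and that there are $b$ factors
coming from $W/K$. Then $m\leq k+a+2b$, so $a+2b\geq\lfloor m/2\rfloor\geq1$.
The term is at most $C(K/d)^{a/2}K^{-b/2}$. For $K=d^{1/2}$ this is
$Cd^{-(a+b)/4}\leq Cd^{-1/4}$. For $K=d^{2/3}$ it is
$Cd^{-(a+2b)/6}\leq Cd^{-\lfloor m/2\rfloor/6}$. Compare with
(\ref{eq:witness}).
\end{proof}

The holes need not be empty. Let $\mu$ be Lebesgue measure on the square, and
replace $\nu$ by $\nu'=(1-\delta)\nu+\delta\mu$. Since $\nu\leq\frac98\mu$,
\begin{align*}
 \var_{\nu'}h&\leq(1-\delta)\var_\nu h+\delta\var_\mu h
 +\delta\Bigl(\int h\,d\nu-\int h\,d\mu\Bigr)^2\\
 &\leq(1-\delta)\var_\nu h+3\delta\var_\mu h .
\end{align*}
So $\nu'$ satisfies (P) uniformly in $\delta$. The measure $\psi\nu'$ has
zero marginals, and $\Lambda_\theta$ carries $(1+\theta\psi)\nu'$ to $\nu'$.
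Hence the new $P$ still satisfies (P) and (Q), and $q(\theta)$ is still
orthogonal to $L_{2,m-1}$. By continuity, (\ref{eq:witness}) persists for
small $\delta>0$, depending on $n$. The density of $P$ is now positive, so
the lower bound also holds for predictors that are quasi-independent in the
sense of \cite{HP}.

\section{Conclusion}
Concentration of the predictors controls approximation by constants, but it
does not give the rate $n^{-m/2}$ at any higher order. The obstruction is
that a function can be additive near every data point without being additive.
For additive models we have determined what this costs: a factor $n^{1/6}$
for independent pairs, and a factor $n^{1/4}$ for concentrated predictors
with bounded conditional densities. For Lipschitz images of Gaussian vectors
the factor is again $n^{1/4}$, up to a logarithm.

Three points remain unsettled. We do not know whether the logarithm in
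Theorem~\ref{gauss} is needed. Under (P) alone, the exponent of growth of
$e_2$ is only known to lie between $1/4$ and $3/8$. For $m\geq3$, under (P)
and (Q), the exponent of $e_m$ lies between
$\max(1/4,\lfloor m/2\rfloor/6)$ and $(m-1)/4$, and we have not found its
value.

\end{document}
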